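\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Towers of exponentials in the approximate control of a wave equation with nonhomogeneous memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

We study the equation with memory
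\begin{equation}\label{eq:system}
w'(x,t)=\int_0^t N(x,t-s)\Delta w(x,s)\dd s\,,\qquad N(x,t)=e^{-a(x)t}\,.
\end{equation}
This is the Maxwell kernel, with a smooth relaxation rate $a$ which may depend on the point. The region is the box
\[
\Omega=(-\pi,\pi)\times(0,\pi)^{d-1}\,,\qquad d\ge2\,,
\]
and $\Gamma$ is the union of the two open faces $x_1=\pm\pi$. The initial and boundary conditions are
\[
w(0)=0\,,\qquad w=f\ \mbox{ on }\Gamma\,,\qquad w=0\ \mbox{ on }\partial\Omega\setminus\Gamma\,.
\]
The control $f$ has to bring the deformation $w(T)$ within a distance $\eta$ of a given target. Nothing is required of the velocity.

For kernels which do not depend on $x$, Pandolfi~\cite{PandCos} proved that giving up the velocity halves the control time: if the wave equation is exactly controllable at time $2T$, then $w$ is exactly controllable at time $T+\epsilon$. The factor $2$ comes from the fact that a wave with zero initial displacement is odd in time.

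The same principle applies to approximate controllability. In our box the wave equation is not exactly controllable, but for $T>\pi$ it is approximately controllable at time $2T$, with controls of norm at most $e^{C/\eta}$. If $a$ is constant, the same bound holds for the deformation of~(\ref{eq:system}) at time $T$.

We find how much of this survives when the material is not homogeneous. The rate $a$ is taken in the space $\cP$ of the real $C^\infty$ functions on $\R^d$ which are $2\pi$-periodic in every variable and even in each of $x_2,\dots,x_d$. \emph{The time can still be halved, but the exponential bound is lost.} The deformation is approximately controllable for every $T>\pi$, and for a residual set of $a\in\cP$ the cost is as follows:
\[
\begin{array}{c|c}
\mbox{control time}&\mbox{cost}\\ \hline
T>2\pi&\exp(1/\eta)\\
4\pi/3<T<2\pi&\exp\exp(1/\eta)\\
8\pi/7<T<4\pi/3&\exp\exp\exp(1/\eta)\\
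\vdots&\vdots
\end{array}
\]
Each line stands for an upper bound with $C/\eta$ in the place of $1/\eta$, and for a lower bound, along a sequence $\eta\to0$, with $\eta^{-\gamma}$ in the place of $1/\eta$, for every $\gamma<1$. The precise statement is Theorem~\ref{teo:main}. At time $\pi+\epsilon$ the tower has about $\log(1/\epsilon)/\log2$ floors, so that no fixed number of exponentials is enough for every $\epsilon>0$. This happens for kernels which are completely monotone and entire in $t$, with rates as close as we wish, in $C^\infty$, to a constant.

Known facts on the damped wave equation are collected in Section~\ref{sec:wave}. Section~\ref{sec:sol} defines the cost and states the theorem. The lower bound, which is the main point, is proved in Section~\ref{sec:lower}, in two steps: first we obtain one exponential, and then we show that a small oscillating change of $a$ adds one more. The construction used in the second step is in the appendix. The upper bound is proved in Section~\ref{sec:upper}.

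\subsection{Comments on previous results}

The control time for homogeneous kernels is studied in~\cite{PandCos,PandSharp}. Kernels which depend on $x$ are treated in~\cite{FYZ}, by Carleman estimates and under a geometric condition. These papers concern exact controllability, and our example does not contradict them. It limits the extension of the halving principle of~\cite{PandCos} to quantitative approximate control of nonhomogeneous materials.

For the wave equation, the cost of approximate control was studied by Lebeau~\cite{Lebeau} and Robbiano~\cite{Robbiano}. Laurent and L\'eautaud~\cite{LL} made Tataru's uniqueness theorem~\cite{Tataru} quantitative, see also~\cite{BKL}. They obtained the cost $e^{C/\eta}$ at every time larger than \emph{twice} the maximal distance from $\Gamma$, and time independent lower order terms are allowed. This is the upper bound in the first line of the table. The lower bounds we know of, in~\cite{John,Lebeau,KRS}, are single exponentials. Iterated logarithms are mentioned in~\cite{LL,BKL} as a loss which comes from iterating local estimates, and which those papers avoid. We show that below twice the distance this loss is real. To our knowledge this is new already for two exponentials.

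The dual of our problem appears in thermoacoustic tomography with attenuation. Since time reversal is not available, Homan~\cite{Homan} proved uniqueness after twice the distance. Acosta and Palacios~\cite{AP} removed the factor $2$ when the level sets of the distance are strictly convex. In our box they are flat.

Several of our tools are borrowed. In the upper bound we alternate Tataru's theorem with a classical Carleman estimate, an idea used by Stefanov and Uhlmann~\cite{SU} and in~\cite{AP}. Waves of increasing frequencies are the basis of the counterexamples to uniqueness in~\cite{AB,LLZ}, where the coefficients depend on time. The cancellation of an error by the mean of a product of two oscillations goes back to Nash~\cite{Nash}. The separation of fast and slow motions by a Riccati equation is classical in singular perturbations~\cite{Chang}.

\section{The properties of the damped wave equation}\label{sec:wave}

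We write $x=(x_1,x')$. The exterior normal derivative on $\Gamma$ is $\gamma_1$, and $\|\cdot\|_T$ is the norm of $L^2(0,T;L^2(\Gamma))$. The norm of $H^1_0(\Omega)$ is $\|\nabla u\|_{L^2}$, and $H^{-1}(\Omega)$ has the dual norm.

Let $u''+au'=\Delta u+F$ in $\Omega$, with $u=0$ on $\partial\Omega$. The energy estimate and the multiplier $x_1\partial_1u$ give the direct inequality (see~\cite{Lions})
\begin{equation}\label{eq:direct}
\|\gamma_1u\|_T\le C\left(\|u(0)\|_{H^1_0}+\|u'(0)\|_{L^2}+\|F\|_{L^1(0,T;L^2)}\right).
\end{equation}
If $F=0$ and $I$ is any open interval, then also
\begin{equation}\label{eq:weak}
\|u'(0)\|_{H^{-1}}\le C\|u\|_{L^2(I\times\Omega)}\,.
\end{equation}
To see this, multiply the equation by $\chi(t)^2(-\Delta)^{-1}u$ with $\chi\in C_0^\infty(I)$. This bounds $\int\chi^2\|u'\|^2_{H^{-1}}\dd t$ by $C\|u\|^2_{L^2(I\times\Omega)}$, and the equation is well posed in $L^2\times H^{-1}$ in both directions of time.

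The next two results are used only for the upper bound. The first is a special case of~\cite[Theorem~1.10 and Remark~1.9]{LL}, in the numbering of the first arXiv version. The second follows from~\cite[Theorem~28.2.3 and Proposition~28.3.3]{Hor}.

\begin{Theorem}\label{teo:known}
\begin{enumerate}
\item Let $P=\partial_t^2-\Delta+a(x)\partial_t+a_0(x)$, with smooth coefficients. Let $G(t,x')$ be smooth, positive in a bounded smooth region and negative outside its closure, with $|\partial_tG|<1$. Let $O$ be a neighborhood of the lens $L=\{r-G(t,x')\le x_1\le r\}$, and let $O_0\subseteq O$ be a neighborhood of its base $L\cap\{x_1=r\}$. Then, for smooth $u$ and large $\mu$,
\[
\|u\|_{L^2(L)}\le Ce^{C\mu}\left(\|u\|_{H^1(O_0)}+\|Pu\|_{L^2(O)}\right)+\frac C\mu\|u\|_{H^1(O)}\,.
\]
\item Let $\varphi(t,x)$ be smooth. Assume that, on a compact set, $|\partial_t\varphi|<|\nabla_x\varphi|$ and the Hessian of $\varphi$ is positive on the nonzero vectors $(\dot t,\dot x)$ with $|\dot t|=|\dot x|$. Let $\Phi=e^{\beta\varphi}$, with $\beta$ large enough. Then, for large $\tau$ and smooth $u$ supported in that set,
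\[
\sqrt\tau\,\big\|e^{\tau\Phi}(|u|+|\nabla_{t,x}u|)\big\|_{L^2}\le C\big\|e^{\tau\Phi}(u''-\Delta u)\big\|_{L^2}\,.
\]
\end{enumerate}
\end{Theorem}

\subsection{Periodic solutions in terms of Fourier series}

For the lower bound we work on the torus $(\R/2\pi\Z)^d$, with $|x_1|\le\pi$. We put $\langle n\rangle=(1+|n|^2)^{1/2}$ and
\[
|u|_1=\sum_{n\in\Z^d}|\hat u(n)|\,,\qquad
|(u,v)|_E=\sum_{n\in\Z^d}\left(\langle n\rangle^2|\hat u(n)|^2+|\hat v(n)|^2\right)^{1/2}.
\]
The second norm dominates that of $C^1\times C^0$.

\begin{Lemma}\label{lem:picard}
Let $u''+b(x)u'=\Delta u+F$ on the torus, with $|b|_1\le B$, and let $U=(u,u')$. Then
\[
|U(t)|_E\le e^{(1+B)|t|}\left(|U(0)|_E+\left|\int_0^t|F(s)|_1\dd s\right|\right).
\]
If $F=0$, then $U$ is the sum of a Picard series. Its $j$-th term involves at most $j$ multiplications by $b$ and has norm at most $|U(0)|_E\,((1+B)|t|)^j/j!$. The same holds if all the norms carry a weight $\omega(n)\geq 1$ such that $\omega(n+\tilde n)\le\omega(n)\omega(\tilde n)$.
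\end{Lemma}
\Proof The group of $u''=\Delta u-u$ acts isometrically on each Fourier mode. We iterate the variation of constants formula for the perturbation $(u,v)\mapsto(0,u-bv)$, whose norm is at most $1+B$.\EndProof

\section{The solutions of System~(\ref{eq:system}) and the cost of control}\label{sec:sol}

For the Maxwell kernel, the MacCamy trick used in~\cite{PandCos} reduces to one differentiation. It gives
\[
w''+aw'=\Delta w\,,\qquad w(0)=w'(0)=0\,.
\]
The term $2\alpha w$ which appears in~\cite{PandCos} adds nothing here: passing to $e^{-2\alpha t}w$ removes it and changes $a$ to $a+2\alpha$.

For $\xi\in L^2(\Omega)$, let $\psi$ solve
\begin{equation}\label{eq:adjoint}
\psi''+a\psi'=\Delta\psi\,,\qquad\psi(0)=0\,,\quad\psi'(0)=\xi\,,
\end{equation}
with $\psi=0$ on $\partial\Omega$. For smooth compactly supported controls, Green's formula gives
\begin{equation}\label{eq:green}
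\int_\Omega w(T)\xi\dd x=-\int_0^T\!\!\int_\Gamma f(T-t)\gamma_1\psi(t)\dd\Gamma\dd t\,.
\end{equation}
By~(\ref{eq:direct}), this formula defines $w(T)\in L^2(\Omega)$ as a continuous function of $f\in L^2(0,T;L^2(\Gamma))$. The image of this map is the reachable set $R_a(T)$.

\begin{Definition}
The cost $\cC_a(T,\eta)$ is the least $C\in[0,+\infty]$ with the following property: for every target $y$ with $\|y\|_{H_0^1}\le1$ there is a control such that $\|f\|_T\le C$ and $\|w(T)-y\|_{L^2}\le\eta$. We put $\cC_a(T,\eta)=+\infty$ if some target cannot be so approximated.
\end{Definition}

The functions $w(T)+y_0$, with $\|f\|_T\le C$ and $\|y_0\|_{L^2}\le\eta$, form a closed convex set. By~(\ref{eq:green}), its support function is $C\|\gamma_1\psi\|_T+\eta\|\xi\|_{L^2}$. Hence $\cC_a(T,\eta)\le C$ if and only if
\begin{equation}\label{eq:dual}
\|\xi\|_{H^{-1}}\le C\|\gamma_1\psi\|_T+\eta\|\xi\|_{L^2}\qquad\mbox{for every }\xi\in L^2(\Omega)\,.
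\end{equation}
In particular, the cost is nonincreasing in $T$ and in $\eta$. For $T<\pi$ it is infinite when $\eta$ is small, because of the finite speed of propagation.

We denote by $\exp_k$ and $\log_k$ the $k$-th iterates of $\exp$ and $\log$, and we put
\[
T_0=+\infty\,,\qquad T_k=\frac{\pi}{1-2^{-k}}\quad(k\ge1)\,.
\]
With the $C^\infty$ topology, $\cP$ is a Fr\'echet space. Our result is the following.

\begin{Theorem}\label{teo:main}
Let $\Omega$ and $\Gamma$ be as in the introduction.
\begin{enumerate}
\item There is a dense $G_\delta$ set $\cG\subseteq\cP$ with the following property. If $a\in\cG$, $k\ge1$, $0<T<T_{k-1}$ and $0<\gamma<1$, then
\[
\cC_a(T,\eta)>\exp_k(\eta^{-\gamma})\qquad\mbox{along a sequence }\eta\to0\,.
\]
\item If $a\in\cP$, $k\geq 1$ and $T>T_k$, then there is $C$ such that
\[
\cC_a(T,\eta)\le\exp_k(C/\eta)\qquad\mbox{for }0<\eta\le1\,.
\]
If $a$ is constant, this holds with $k=1$ for every $T>\pi$.
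\end{enumerate}
Consequently, for $a\in\cG$ and $T_k<T<T_{k-1}$,
\[
\limsup_{\eta\to0}\frac{\log_{k+1}\cC_a(T,\eta)}{\log(1/\eta)}=1\,.
\]
\end{Theorem}

\begin{Remark}\rm
At $T=T_k$ the theorem gives a lower bound with $k$ exponentials and an upper bound with $k+1$. We do not decide between them.
\end{Remark}

The lower bound also restricts the targets which can be reached exactly. Let $\{\phi_n\}$ be an orthonormal basis of Dirichlet eigenfunctions, $\Delta\phi_n=-\lambda_n^2\phi_n$ with $\lambda_n>0$.

\begin{Corollary}
Let $a\in\cG$, $k\geq1$, $T<T_{k-1}$ and $0<\gamma<1$. There is $\{c_n\}\in l^2$ such that
\[
\sum_n\frac{c_n}{\exp_k(\lambda_n^\gamma)}\,\phi_n\notin R_a(T)\,.
\]
In particular, if $T<2\pi$, some entire function which vanishes on $\partial\Omega$ is not reachable.
\end{Corollary}
\Proof Otherwise the closed graph theorem and~(\ref{eq:green}) give
\[
\sum_n\frac{|\langle\xi,\phi_n\rangle|^2}{\exp_k(\lambda_n^\gamma)^2}\le C\|\gamma_1\psi\|_T^2\,.
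\]
We split $\xi$ at the frequency $1/\eta$ and obtain~(\ref{eq:dual}) with the constant $C\exp_k(\eta^{-\gamma})$. This contradicts Theorem~\ref{teo:main}, used with a larger $\gamma$. The last statement is the case $k=2$.\EndProof

\section{The proof of the lower bound}\label{sec:lower}

We say that $(a,\xi)$ is a \emph{pair of degree $M$} if $a$ and $\xi$ are real trigonometric polynomials with frequencies $|n|\le M$, $a$ is even and $\xi$ is odd. Here and below, parity refers to each of the variables $x_2,\dots,x_d$. With $\psi$ the solution of~(\ref{eq:adjoint}) \emph{on the torus}, we put
\[
e_{\rho,\epsilon}(a,\xi)=\sup\left\{|\psi|+|\nabla_{t,x}\psi|\ :\ \rho\le|x_1|\le\pi\,,\ \ 0\le t\le|x_1|+\epsilon\right\}.
\]
The inequality $t\le|x_1|+\epsilon$ describes the points from which a signal can reach $\Gamma$ by the time $\pi+\epsilon$. We shall also use the function
\[
\Theta(\theta)=\prod_{i=2}^d\sin\theta_i\,,\qquad\theta=(\theta_2,\dots,\theta_d)\,.
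\]

\subsection{The first step: one exponential}

We begin with a wave which travels parallel to $\Gamma$.

\begin{Lemma}\label{lem:beam}
Let $a$ be a real even trigonometric polynomial, $0<\rho<\pi$ and $\epsilon>0$. There are $\kappa\in(0,1/2)$ and $c>0$ such that, for every large integer $\mu$, the function
\[
\xi(x)=\cos^{2l}(x_1/2)\,\Theta(\mu x')\,,\qquad l=\lfloor\kappa\mu\rfloor\,,
\]
satisfies $e_{\rho,\epsilon}(a,\xi)\le e^{-c\mu}$.
\end{Lemma}
\Proof Let $0\le t\le\pi+\epsilon$. We use the weight $p=(1+\sin^2(x_1/2))^l$. It is a trigonometric polynomial of degree $l$, and
\[
1\le p\le2^l\,,\qquad|\partial_1p|\le lp/2\,,\qquad p|\xi|\le1\,.
\]
Let $D\ge1$ bound the degree of $a$, and let $\psi_0$ be the sum of the terms of order $j\le l/D$ in the Picard series of $\psi$. Its frequencies satisfy $|n_1|\le2l$ and $|n'|\ge\mu/2$. Since $|\xi|_1=1$, Lemma~\ref{lem:picard} shows that $\nabla(\psi-\psi_0)$ is uniformly $o(2^{-l})$.

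Parseval's identity for $p\psi_0$ gives, in the norm of $L^2$,
\[
\|p\,\partial_1\psi_0\|\le\|\partial_1(p\psi_0)\|+\|\psi_0\partial_1p\|\le4l\|p\psi_0\|\le8\kappa\|p\nabla_{x'}\psi_0\|\,.
\]
Let $E(t)=\int p^2(|\psi'|^2+|\nabla\psi|^2)\dd x$. For large $\mu$ we get $\|p\,\partial_1\psi\|\le8\kappa(E^{1/2}+1)$, and so
\[
E'=-2\int ap^2|\psi'|^2\dd x-4\int p\,\partial_1p\,\psi'\,\partial_1\psi\dd x\le\left(2|a|_1+32\kappa^2\mu\right)(E+1)\,.
\]
As $E(0)\le(2\pi)^d$, we have $E(t)\le C\exp(32\kappa^2\mu(\pi+\epsilon))$. On $|x_1|\ge\rho/2$ we have $p^2\ge e^{c_\rho l}$, where $c_\rho>0$ does not depend on $\kappa$. We fix $\kappa$ so small that $32\kappa(\pi+\epsilon)<c_\rho$. Then $\nabla_{t,x}\psi(t)$, and hence $\psi(t)$, is exponentially small in $L^2(|x_1|\ge\rho/2)$.

By Lemma~\ref{lem:picard} with the weight $1+|n|/\mu$, these functions have Lipschitz constants $O(\mu)$ in $x$. So they are also exponentially small uniformly on $|x_1|\ge\rho$.\EndProof

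\subsection{The second step: one more exponential}

The next theorem turns a polynomially small quantity into an exponentially small one. The price is that $\rho$ becomes a little larger than $2\rho+\epsilon$.

\begin{Theorem}\label{teo:step}
Fix positive numbers $\rho$, $\epsilon$, $\sigma$, $B$ and an integer $q\ge62$. Assume
\[
\sigma<\epsilon\,,\qquad\rho':=2\rho+\epsilon+4\sigma<\pi\,,
\]
and put $K=2q+124+d$. There are $C$ and $M_0$ such that the following holds for every integer $M\ge M_0$. If $(a,\xi)$ is a pair of degree $M$ with
\[
|a|_1\le B\,,\qquad|\xi|_1\le B\,,\qquad e_{\rho,\epsilon}(a,\xi)\le M^{-K}\,,
\]
then there is a pair $(\tilde a,\tilde\xi)$ of degree $M^{33}$ with
\[
|\tilde a-a|_1\le M^{-q}\,,\qquad|\tilde\xi-\xi|_1\le C/M\,,\qquad e_{\rho',\epsilon-\sigma}(\tilde a,\tilde\xi)\le e^{-M}\,.
\]
\end{Theorem}

The proof is postponed to the appendix. Here we iterate the theorem.

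Let $k\ge1$ and $\pi<T<T_{k-1}$, which means $0\le(2^{k-1}-1)(T-\pi)<\pi$. We define
\[
\rho_1=\sigma\,,\quad\epsilon_1=T-\pi+k\sigma\,,\qquad\rho_{j+1}=2\rho_j+\epsilon_j+4\sigma\,,\quad\epsilon_{j+1}=\epsilon_j-\sigma\,.
\]
When $\sigma\to0$, $\rho_k$ tends to $(2^{k-1}-1)(T-\pi)$. So we can fix $\sigma>0$ such that $\rho_k<\pi-\sigma$. Note that $\epsilon_k=T-\pi+\sigma$.

Let $a_1\in\cP$ be any trigonometric polynomial, let $q\ge62$ and let $B=|a_1|_1+2$. Lemma~\ref{lem:beam} gives $\xi_1$, of degree at most $d\mu$, such that $e_{\rho_1,\epsilon_1}(a_1,\xi_1)\le\delta_1:=e^{-c\mu}$. We put
\[
M_j=\lfloor\delta_j^{-1/K}\rfloor\,,\qquad\delta_{j+1}=e^{-M_j}\,.
\]
For large $\mu$ we have $d\mu\le M_1$ and $M_j^{33}\le M_{j+1}$. So Theorem~\ref{teo:step} can be applied successively with $M=M_1,\dots,M_{k-1}$, and the norms of the pairs stay below $B$. We obtain a pair $(a_k,\xi_k)$ and $c'>0$ such that, for large $\mu$,
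\begin{equation}\label{eq:tower}
e_{\rho_k,\epsilon_k}(a_k,\xi_k)\le\delta_k\le\frac1{\exp_k(c'\mu)}\,,\qquad|\xi_k-\xi_1|_1\le e^{-c'\mu}\,.
\end{equation}
Furthermore, if $33m<q$,
\begin{equation}\label{eq:close}
\|a_k-a_1\|_{C^m}\le C\sum_{j<k}M_j^{33m-q}\to0\qquad(\mu\to+\infty)\,.
\end{equation}

\subsection{The return to the box and the set $\cG$}

Let $\psi_k$ be the periodic solution which corresponds to $(a_k,\xi_k)$. Being odd, it vanishes on the lateral faces of $\Omega$. Let $\zeta(x_1)$ be smooth, equal to $1$ for $|x_1|\le\pi-\sigma$ and to $0$ near $\pm\pi$. Then $\zeta\psi_k=0$ on $\partial\Omega$ and $\gamma_1(\zeta\psi_k)=0$.

The set $\{|x_1|\ge\pi-\sigma,\ 0\le t\le T\}$ is contained in the one which defines $e_{\rho_k,\epsilon_k}$. So $\zeta\psi_k$ solves~(\ref{eq:adjoint}) in $\Omega$, with $a=a_k$ and $\xi=\xi_k$, up to errors $O(\delta_k)$ in the equation and in the initial velocity. By~(\ref{eq:direct}), the exact solution $\psi$ of the Dirichlet problem satisfies
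\begin{equation}\label{eq:smallflux}
\|\gamma_1\psi\|_T\le C\delta_k\,.
\end{equation}

The function $\xi_1$ belongs to $H^1_0(\Omega)$, and
\[
\|\xi_1\|_{H^1_0}\le d\mu\|\xi_1\|_{L^2}\,,\qquad\|\xi_1\|_{L^2}\ge c\mu^{-1/4}\,.
\]
By~(\ref{eq:tower}), $\|\xi_k-\xi_1\|_{L^2}\le\|\xi_1\|_{L^2}/2$ for large $\mu$. Testing $\xi_k$ against $\xi_1$, we find $\|\xi_k\|_{H^{-1}}\ge\|\xi_1\|_{L^2}/(2d\mu)$. Hence, with $\eta=1/(6d\mu)$,
\begin{equation}\label{eq:gap}
\|\xi_k\|_{H^{-1}}-\eta\|\xi_k\|_{L^2}\ge\frac{\|\xi_1\|_{L^2}}{4d\mu}\ge\mu^{-2}\,.
\end{equation}

For an integer $n\ge2$, let $\cG_{k,T,n}$ be the set of those $a\in\cP$ for which there are $\eta\in(0,1/n)$ and $\xi\in L^2(\Omega)$ such that
\[
\|\xi\|_{H^{-1}}>\exp_k(\eta^{-1+1/n})\|\gamma_1\psi\|_T+\eta\|\xi\|_{L^2}\,.
\]
This set is open, because~(\ref{eq:direct}) shows that $\gamma_1\psi$ depends continuously on $a$. It contains $a_k$ when $\mu$ is large, by~(\ref{eq:tower}), (\ref{eq:smallflux}) and~(\ref{eq:gap}). Trigonometric polynomials are dense in $\cP$, and $q$ is arbitrary in~(\ref{eq:close}). So $\cG_{k,T,n}$ is dense.

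We let $\cG$ be the intersection of these sets over all $k$, all $n$ and all rational $T\in(\pi,T_{k-1})$. It is dense by Baire's theorem. Now~(\ref{eq:dual}) and the monotonicity of the cost in $T$ give item~1 of Theorem~\ref{teo:main}.\EndProof

\begin{Remark}\rm
The corners are not responsible for the lower bound. Let $d=2$, and take any bounded smooth region which contains $\Omega$ and whose boundary contains the two sides $x_2=0$, $x_2=\pi$ of $\Omega$. Let the control act on the rest of the boundary. We can extend $\zeta\psi_k$, $\xi_k$ and $\xi_1$ by zero, so item~1 holds for this region, with the same numbers $T_k$.
\end{Remark}

\section{The proof of the upper bound}\label{sec:upper}

Let $a\in\cP$ and $T>T_k$. Let $\psi$ solve~(\ref{eq:adjoint}) in $\Omega$, with $\|\xi\|_{L^2}=1$ and $\|\gamma_1\psi\|_T\le s$, where $s>0$ is small.

We extend $\psi$ as an odd periodic function of $x'$, as an odd function of $t$, and by zero for $|x_1|>\pi$. For $|t|<T$, the distribution
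\[
P\psi:=\psi''+({\rm sgn}\,t)\,a\psi'-\Delta\psi
\]
is a single layer on $|x_1|=\pi$, whose density is $O(s)$ in $L^2_{\rm loc}$. Let $\psi_\delta$ be the mollification of $\psi$ at the scale $\delta$, in all the variables. On compact subsets of $\{|t|<T\}$ we have
\begin{equation}\label{eq:moll}
\|\psi_\delta\|_{H^1}\le C\,,\qquad\|\psi-\psi_\delta\|_{L^2}\le C\delta\,,\qquad\|P\psi_\delta\|_{L^2}\le C\left(s\delta^{-1/2}+\delta^{1/2}\right).
\end{equation}
The term $\delta^{1/2}$ comes from the commutator of the mollifier with $({\rm sgn}\,t)a$, applied to $\psi'$. Its norm in $L^2_x$ is $O(\delta)$ for $|t|>\delta$ and $O(1)$ for $|t|\le\delta$.

Put $\ell_0=s$ and $\ell_j=1/\log_j(1/s)$. We say that an open set \emph{has order $j$} if, on each of its compact subsets, $\|\psi\|_{L^2}\le C\ell_j^\vartheta$ for small $s$, where $C$ and $\vartheta\in(0,1]$ do not depend on $\xi$ and $s$. In this case, enlarging the compact set slightly and choosing $\delta=\ell_j^{\vartheta/2}$, we get
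\begin{equation}\label{eq:moll2}
\|\psi_\delta\|_{H^1}\le C\ell_j^{\vartheta/2}\ \mbox{ on that set},\qquad\|P\psi_\delta\|_{L^2_{\rm loc}}+\|\psi-\psi_\delta\|_{L^2_{\rm loc}}\le C\ell_j^{\vartheta/4}\,.
\end{equation}

We define $t_j=2^{-j}T$ and $r_j=\pi-T+t_j$, so that $r_0=\pi$ and $r_{j-1}=r_j+t_j$. Let
\[
S_j=\{|t|<t_j\,,\ x_1>r_j\}\,,\qquad D_j=\{0<t<t_{j-1}\,,\ x_1>r_j+|t-t_j|\}\,.
\]
The set $S_0$ has order $0$, since $\psi=0$ there. We assume that $S_{j-1}$ has order $j-1$ and we prove that $S_j$ has order $j$.

\subparagraph{From $S_{j-1}$ to $D_j$}
We use item~1 of Theorem~\ref{teo:known} with $r>r_{j-1}$ and
\[
G(t,x')=t_j-\sqrt{(t-t_j)^2+\sigma^2(1+|x'|^2)}\,,\qquad0<\sigma<t_j\,.
\]
The lens lies in $0<t<t_{j-1}$, where the coefficients of $P$ do not depend on time, and its base lies in $S_{j-1}$. We apply the estimate to $\psi_\delta$, using~(\ref{eq:moll2}) with the index $j-1$. We choose $\mu=c\log(1/\ell_{j-1})=c/\ell_j$, with $c$ small. The result is $\|\psi\|_{L^2(L)}\le C\ell_j$. As $r$ and $\sigma$ vary, the interiors of the lenses cover $D_j\setminus S_{j-1}$. Hence
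\begin{equation}\label{eq:triangle}
\|\psi\|_{L^2}\le C\ell_j\quad\mbox{on every compact subset of }D_j\,.
\end{equation}
Since $\psi$ is odd in $t$, the same holds for the mirror image $D_j^-$ of $D_j$.

\subparagraph{From $D_j$ to $S_j$}
Fix $(\bar t,\bar x)\in S_j$ with $\bar x_1\le\pi$. Choose $\sigma\in(0,t_j)$ with $r_j+4\sigma<\bar x_1$, and $\kappa>0$ with $2\kappa T^2<\sigma$ and $4\kappa T<1$. For $|t|\le T$, the function
\[
\varphi=x_1+\kappa\left(2t^2-|x'-\bar x'|^2\right)
\]
satisfies the assumptions in item~2 of Theorem~\ref{teo:known}. Let $\chi=\chi_1(t)\chi_2(x_1)\chi_3(\varphi)$, where the three smooth factors are equal to $1$ respectively for
\[
|t|\le t_j\,,\qquad x_1\le\pi+1\,,\qquad\varphi\ge r_j+3\sigma\,,
\]
and vanish respectively for $|t|\ge t_j+\sigma$, $x_1\ge\pi+2$, $\varphi\le r_j+2\sigma$.

The support of $\chi$ is compact, and $x_1>r_j+\sigma$ on it. So the support of $\nabla\chi$ lies in the union of $\{\varphi\le r_j+3\sigma\}$ and of a compact subset of $D_j\cup D_j^-\cup S_0$, a set of order $j$. Near $(\bar t,\bar x)$ we have $\chi=1$ and $\varphi>r_j+4\sigma$.

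We apply the Carleman estimate to $\chi\psi_\delta$. The damping term has a bounded coefficient and is absorbed for large $\tau$. By~(\ref{eq:moll}) and~(\ref{eq:moll2}), near $(\bar t,\bar x)$,
\[
\|\psi\|_{L^2}\le C\left(e^{-c\tau}+e^{C\tau}\ell_j^{\vartheta/4}\right).
\]
We take $\tau$ to be a small multiple of $\log(1/\ell_j)$. This proves that $S_j$ has order $j$.

\subparagraph{The conclusion}
The condition $T>T_k$ means $r_k<0$. So $D_k$ contains $\bar I\times\{x_1\ge0\}$, for an interval $I$ around $t_k$. We use~(\ref{eq:triangle}), the symmetric estimate for $x_1\le0$, and~(\ref{eq:weak}). We get
\[
\|\xi\|_{H^{-1}}\le\frac{C}{\log_k(1/s)}\,.
\]
Hence, with a larger $C$, either $\|\xi\|_{H^{-1}}\le\eta$ or $\|\gamma_1\psi\|_T\ge1/\exp_k(C/\eta)$. This gives~(\ref{eq:dual}) with a constant of the required form.

If $a$ is constant, we use the odd extension of $v=e^{at/2}\psi$. It solves $v''=\Delta v+a^2v/4$, up to the single layer, on the whole interval $(-T,T)$. Then item~1 of Theorem~\ref{teo:known}, with $G=T-\sqrt{t^2+\sigma^2(1+|x'|^2)}$, reaches $x_1=0$ in one step whenever $T>\pi$. This proves item~2 of Theorem~\ref{teo:main}.\EndProof

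\section{Appendix: the proof of Theorem~\ref{teo:step}}

The plan is as follows. We cut off $\psi$ at the time $t_*=\rho+\epsilon$. This gives a solution which is exactly zero where we want it to be small, but which has a small nonzero displacement at $t=0$. To cancel this displacement we add a fast wave, which travels parallel to $\Gamma$, and we add to $a$ an oscillation with the same wave number. Their product has a nonzero mean, and this gives the fast wave a slowly varying initial displacement which we can prescribe.

Throughout, $0\le t\le\pi+\epsilon$ and $M$ is large. Constants depend only on $d$ and on the numbers fixed in the statement. A quantity is \emph{negligible} if it is $O(e^{-M^2/2})$. We put
\[
\lambda=M^{30}\,,\qquad\omega(n)=\exp\sqrt{|n|/M}\,,\qquad r=2\rho+\epsilon+\sigma\,,
\]
so that $\rho'=r+3\sigma$. We fix two real cutoff functions of $x_1$:
\begin{itemize}
\item $\chi_0=1$ for $|x_1|\le\rho$, with support in $|x_1|<\rho+\sigma$;
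\item $\chi=1$ for $|x_1|\le r+\sigma$, with support in $|x_1|<r+2\sigma$.
\end{itemize}
We take them in a Gevrey class of order less than $3/2$, so that their Fourier coefficients are $O(\exp(-|n_1|^{2/3}))$.

\subparagraph{The spaces}
We introduce a fast variable $\theta$, which will be set equal to $\lambda x'$. We also introduce a variable $z$, which will be set equal to $1$ and whose powers record how far the supports have spread. Let $\cW$ be the Banach algebra of the series
\[
u=\sum u_{nmj}\,e^{in\cdot x}e^{im\cdot\theta}z^j\,,\qquad\|u\|=\sum\omega(n)2^j|u_{nmj}|<+\infty\,,
\]
where $n\in\Z^d$, $m\in\Z^{d-1}$ and $j\ge0$. Note that $\|\Theta\|=1$, $\|a\|\le eB$ and $\|\chi\|\le C$. We use the following notations.
\begin{itemize}
\item $\Pi$ is the projection on the terms with $m=0$, $\Pi^\perp=I-\Pi$, and $Q$ is the projection on the terms with $|n'|\le M^5$.
\item $u^\flat(x)=u(x,\lambda x',1)$. The multiplier with symbol $-|n+\lambda m|^2$, where $m$ is identified with $(0,m)$, is $\Delta_\lambda$. So $(\Delta_\lambda u)^\flat=\Delta u^\flat$.
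\item $u$ is \emph{real} if it has real values for real $z$. It is \emph{odd} if it changes sign under each reflection $(x_i,\theta_i)\mapsto(-x_i,-\theta_i)$, $i\ge2$.
\item For $\varrho>0$, $\cW_\varrho$ consists of the $u$ whose coefficient of $z^j$ vanishes for $\varrho+jM^{-3}<|x_1|\le\pi$, for every $j$. This is a closed ideal of $\cW$. It is preserved by the bounded multipliers which depend only on $(n',m)$.
\end{itemize}
We need two spaces of pairs $(u,v)$, both with a norm of the form
\[
\sum\omega(n)2^j\left(\nu^2|u_{nmj}|^2+|v_{nmj}|^2\right)^{1/2}.
\]
The space $\cE$ has $\nu=\langle n+\lambda m\rangle$, and the space $\cX$ has $\nu=\nu_m:=\max\{1,\lambda|m|\}$. The components of a pair $Y$ are $p_1Y$ and $p_2Y$. The subspace $\cX_\varrho$ consists of the $Y\in\cX$ with both components in $\cW_\varrho$. Since $\langle n\rangle\le CM\omega(n)$,
\begin{equation}\label{eq:trace}
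|Y^\flat|_E\le\|Y\|_\cE\,,\qquad|Y^\flat|_E\le CM\|Y\|_\cX\,.
\end{equation}
If $Y$ contains only powers $z^j$ with $j\ge\sigma M^3$, the right hand sides can be multiplied by $2^{-\sigma M^3}$.

The unknown is $h\in\Pi\cW$, with $\|h\|<1$. The new rate will be obtained from
\[
b=a+h\,\Theta(\theta)\,.
\]

\subparagraph{The truncated wave}
Let $\psi$ be the periodic solution which corresponds to $(a,\xi)$, and let $\Psi=(\psi,\psi')$. Let $Z=(1-\chi_0)\Psi(t_*)$, and let $Z_n\geq0$ be the $n$-th term of the sum $|Z|_E$. The assumption on $e_{\rho,\epsilon}$ gives $Z_n\le CM^{-K}$. Lemma~\ref{lem:picard}, with the weight $\omega^3$, gives $\sum\omega(n)^3Z_n\le C$. Since $\sum1/\omega(n)\le CM^d$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Z}
\|Z\|_\cE\le\left(\sum\omega^3Z_n\right)^{1/2}\left(\sum Z_n/\omega\right)^{1/2}\le CM^{(d-K)/2}=CM^{-q-62}\,.
\end{equation}

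Let $U=(u,u')$ solve
\[
u''+bu'=\Delta_\lambda u\,,\qquad U(t_*)=\chi_0\Psi(t_*)\,,
\]
and put $g(h)=u(0)$. The proof of Lemma~\ref{lem:picard} applies in $\cE$. It shows that $U(t)$ is a holomorphic function of $h$, with $\|U(t)\|_\cE\le C$. By~(\ref{eq:Z}) and Cauchy's estimates, for $\|h\|\le1/2$,
\begin{equation}\label{eq:U0}
\|U(0)-(0,\xi)\|_\cE\le C\left(M^{-q-62}+\|h\|\right).
\end{equation}
The part of $g(h)$ which is linear in $h$ contains only the modes $m\in\{-1,1\}^{d-1}$, so $\Pi$ annihilates it. Therefore, for $h$ and $\tilde h$ of norm at most $1/2$,
\begin{equation}\label{eq:glip}
\|\Pi g(h)-\Pi g(\tilde h)\|\le C\left(\|h\|+\|\tilde h\|\right)\|h-\tilde h\|\,.
\end{equation}

For fixed $\theta_0$ and $|z|\le1$, the restriction of $u$ to $\theta=\lambda x'+\theta_0$ solves a wave equation on the torus, with a bounded damping coefficient. By the finite speed of propagation, $u=0$ near every point where $|x_1|\ge\rho+\sigma+|t-t_*|$. In particular,
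\begin{equation}\label{eq:invisible}
g(h)\in\cW_r\,,\qquad u=0\ \mbox{ near }\ \{|x_1|\ge r\,,\ 0\le t\le|x_1|+\epsilon-\sigma\}\,.
\end{equation}

\subparagraph{The equation of the fast wave}
We replace $\partial_1^2$ by a bounded operator of short range. Let $F(\tau)=(\sin(\tau/2)/(\tau/2))^2$, and let $J$ be the multiplier with symbol
\[
\hat J(n_1)=1-\left(1-F(n_1/M^5)\right)^{M^2}.
\]
The multiplier $F(n_1/M^5)$ is the convolution with a hat function supported in $|x_1|\le M^{-5}$. So $J$ enlarges supports by at most $M^{-3}$. From $0\le F\le1$, $F(\tau)\le4/\tau^2$ and $1-F(\tau)\le\tau^2/12$ we get
\begin{equation}\label{eq:J}
0\le\hat J\le1\,,\qquad n_1^2\hat J(n_1)\le4M^{12}\,,\qquad1-\hat J(n_1)\le12^{-M^2}\ \mbox{ if }|n_1|\le M^5\,.
\end{equation}
The operator $z\partial_1^2J$ preserves every $\cW_\varrho$. The fast wave will solve
\begin{equation}\label{eq:model}
y''+by'=\lambda^2\Delta_\theta y+\cD y\,,\qquad\cD=\left(2\lambda\nabla_\theta\cdot\nabla_{x'}+\Delta_{x'}\right)Q+z\partial_1^2J\,.
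\end{equation}
For $Y=(y,y')$ this is the equation $Y'=(H+V)Y$ in $\cX$, where
\[
H(y,v)=(\Pi^\perp v,\ \lambda^2\Delta_\theta y)\,,\qquad V(y,v)=(\Pi v,\ \cD y-bv)\,.
\]
The operator $V$ preserves every $\cX_\varrho$, and $\|V\|\le CM^{12}$. The operator $H$ is zero on $\Pi\cX$. It is invertible on $\Pi^\perp\cX$, where $\|H^{-1}\|\le1/\lambda$ and $H^{-2}=(\lambda^2\Delta_\theta)^{-1}$. The two subspaces are coupled only through $h$:
\begin{equation}\label{eq:coupling}
\Pi V\Pi^\perp(y,v)=\left(0,-h\,\Pi(\Theta\,\Pi^\perp v)\right),\qquad\Pi^\perp V\Pi(y,v)=\left(0,-h\Theta\,\Pi v\right).
\end{equation}

We look for $\cR:\Pi^\perp\cX\to\Pi\cX$ whose graph is invariant. The condition is the Riccati equation
\begin{equation}\label{eq:riccati}
\cR=(\Pi-\cR\Pi^\perp)V(I+\cR)H^{-1}\,.
\end{equation}
Since $\|V\|\,\|H^{-1}\|\le CM^{-18}$, the right hand side is a contraction of the ball $\|\cR\|\le1$. The iterates starting from $0$ converge, uniformly in $h$, to a solution. It is holomorphic in $h$, and
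\begin{equation}\label{eq:Rbound}
\|\cR\|\le CM^{-18}\,,\qquad\cR=\Pi VH^{-1}+O(M^{-36})\,.
\end{equation}
By~(\ref{eq:coupling}), $\cR=0$ when $h=0$. Again by~(\ref{eq:coupling}), and by induction on the iterates,
\begin{equation}\label{eq:Rsupp}
h\in\cW_r\ \Longrightarrow\ {\rm im}\,\cR\subseteq\cX_r\,.
\end{equation}

The first component of $\cR$ is needed more precisely. As $p_1\Pi V=p_2\Pi$, Eq.~(\ref{eq:riccati}) gives
\[
p_1\cR=p_2\cR H^{-1}-p_1\cR\,\Pi^\perp V(I+\cR)H^{-1}\,.
\]
It follows first that $\|p_1\cR\|\le CM^{-48}$ and then, from~(\ref{eq:Rbound}), that
\begin{equation}\label{eq:p1R}
p_1\cR=p_2\Pi VH^{-2}+O(M^{-66})\,.
\end{equation}

\subparagraph{The choice of $h$}
The initial value of the fast wave will be $(I+\cR)X_0$, where
\[
X_0=\left(-\Pi^\perp Qg(h),\ M^{-1}\chi\Theta\right)\in\Pi^\perp\cX\,.
\]
For $m\ne0$ and $|n'|\le M^5$ we have $\nu_m\le2|n+\lambda m|$. So $X_0$ is holomorphic in $h$, and $\|X_0\|_\cX\le C$. From~(\ref{eq:coupling}), $\Delta_\theta\Theta=-(d-1)\Theta$ and $\Pi(\Theta^2)=2^{1-d}$ we get
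\[
p_2\Pi VH^{-2}X_0=\beta\chi h\,,\qquad\beta=\frac{2^{1-d}}{d-1}\,M^{-61}\,.
\]
We define $g_1(h)$ by
\[
p_1\cR X_0=\beta\chi h+g_1(h)\,.
\]
This function is holomorphic, $g_1(0)=0$, and $\|g_1(h)\|\le CM^{-66}$ by~(\ref{eq:p1R}). So its Lipschitz constant on $\|h\|\le1/2$ is $O(M^{-66})$. We solve
\begin{equation}\label{eq:fixed}
h=-\beta^{-1}\left(\Pi g(h)+g_1(h)\right)
\end{equation}
in the closed set of the real odd $h\in\Pi\cW\cap\cW_r$ with $\|h\|\le M^{-q}$.

For such $h$, the function $b$ is real and invariant under the reflections, and all our multipliers respect these symmetries. So the right hand side of~(\ref{eq:fixed}) is real and odd. It belongs to $\cW_r$, by~(\ref{eq:invisible}) and~(\ref{eq:Rsupp}). Its norm at $h=0$ is $O(M^{-q-1})$, by~(\ref{eq:U0}). Its Lipschitz constant is $O(M^{61-q}+M^{-5})=O(1/M)$, by~(\ref{eq:glip}). Hence it is a contraction of this set into itself. From now on, $h$ is its fixed point.

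\subparagraph{The fast wave stays away from $\Gamma$}
Let $X(t)\in\Pi^\perp\cX$ be the mild solution of
\[
X'=HX+\Pi^\perp V(I+\cR)X\,,\qquad X(0)=X_0\,.
\]
By~(\ref{eq:riccati}), $Y=(I+\cR)X$ is a mild solution of $Y'=(H+V)Y$. This is a direct computation for initial values in the domain of $H$, and it extends by density. So $Y=(y,y')$, where $y$ solves~(\ref{eq:model}).

Although $\|V\|$ is large, $X$ is bounded. Indeed, the generator of its equation is the sum of the three operators
\[
(y,v)\mapsto(v,-\tilde\nu^2y)\,,\qquad(y,v)\mapsto\left(0,\ z\partial_1^2Jy-\Pi^\perp(bv)\right),\qquad\Pi^\perp V\cR\,.
\]
Here $\tilde\nu$ is the multiplier equal to $|n'+\lambda m|$ for $|n'|\le M^5$ and to $\lambda|m|$ otherwise. Since $1/2\le\tilde\nu/\nu_m\le2$, the first operator generates a group of norm at most $4$. The second has norm at most $CM^{12}/\lambda+C\le C$. The third has norm at most $C$, by~(\ref{eq:coupling}). The group and the last two operators preserve $\cX_{r+2\sigma}$, which contains $X_0$. Hence
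\[
\|Y(t)\|_\cX\le C\,,\qquad Y(t)\in\cX_{r+2\sigma}\,.
\]
Near the points where $|x_1|\ge\rho'=r+3\sigma$, only the powers $z^j$ with $j\ge\sigma M^3$ contribute to $Y$. So~(\ref{eq:trace}) shows that
\begin{equation}\label{eq:fastsmall}
|y^\flat|+|\nabla_{t,x}y^\flat|\quad\mbox{is negligible for }|x_1|\ge\rho'\,.
\end{equation}

At $z=1$, the symbol of $\lambda^2\Delta_\theta+\cD-\Delta_\lambda$ is
\[
n_1^2\left(1-\hat J(n_1)\right)+\left(2\lambda m\cdot n'+|n'|^2\right){\bf1}_{\{|n'|>M^5\}}\,.
\]
For $|n|\le M^5$ it is at most $M^{10}12^{-M^2}$, by~(\ref{eq:J}). For $|n|>M^5$ its modulus is at most $3\nu_m|n|^2\le CM^2\nu_m\omega(n)^{1/4}$, and there $\omega(n)\ge e^{M^2}$. In both cases it is bounded by $Ce^{-M^2/2}\nu_m\omega(n)$. Therefore the real odd function
\[
\phi=(u+y)^\flat
\]
solves $\phi''+b^\flat\phi'=\Delta\phi$ up to a term which is negligible in the norm $|\cdot|_1$. Furthermore $|\phi'(t)|_1\le C$.

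\subparagraph{The new pair}
By~(\ref{eq:fixed}),
\[
u(0)+y(0)=g(h)-\Pi^\perp Qg(h)+\beta\chi h+g_1(h)=\Pi^\perp(I-Q)g(h)-\beta(1-\chi)h\,.
\]
The first term on the right has only frequencies with $\omega(n)\ge e^{M^2}$, and $\|(g(h),0)\|_\cE\le C$. The second has only powers $z^j$ with $j\ge\sigma M^3$, because $h\in\cW_r$. Hence $|(\phi(0),0)|_E$ is negligible.

The initial velocity is
\[
\phi'(0)=\left(u'(0)+M^{-1}\chi\Theta+p_2\cR X_0\right)^\flat.
\]
By~(\ref{eq:U0}) and~(\ref{eq:Rbound}), $|\phi'(0)-\xi|_1\le C/M$. Also, $|b^\flat-a|_1\le\|h\|\le M^{-q}$. We let $\tilde a$ and $\tilde\xi$ be the partial Fourier sums of $b^\flat$ and $\phi'(0)$ over the frequencies of length at most $M^{33}$. They form a pair of degree $M^{33}$, which satisfies the first two inequalities required in the theorem.

The discarded parts are negligible in the norm $|\cdot|_1$. In fact, if $|n+\lambda m|>M^{33}$, then either $|n|>M^5$ or $\max_i|m_i|>M^2$. The terms of the first kind are negligible because of the weight $\omega$. The terms of the second kind occur only in $u'(0)$. They come from the terms of order $j>M^2$ of its Picard series, whose norms are at most $C^j/j!$.

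So $\phi$ solves problem~(\ref{eq:adjoint}) for the pair $(\tilde a,\tilde\xi)$, up to negligible errors in the equation and in the initial data. By Lemma~\ref{lem:picard}, it differs from the exact solution by a function which is negligible, together with its first derivatives. Finally, (\ref{eq:invisible}) and~(\ref{eq:fastsmall}) give
\[
e_{\rho',\epsilon-\sigma}(\tilde a,\tilde\xi)\le Ce^{-M^2/2}\le e^{-M}\,.
\]
This ends the proof.\EndProof

\end{document}
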